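# Sharp convergence limits of the Metropolis nonmonotone trust region method with bounded secant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonmonotone trust region method of Zhang, He, Yuan and Cao uses the Metropolis acceptance probability as the averaging weight of its reference value. Its known guarantee is $\liminf\|g_k\|=0$. We determine how far this can be strengthened for bounded infinite runs on $C^2$ functions, with uniformly bounded and uniformly positive definite model matrices.

First, the iterations with $\|g_k\|\ge\varepsilon$ have upper density at most $\kappa=\ln\gamma_2/\ln(\gamma_2/\gamma_1)$, where $\gamma_1<1<\gamma_2$ are the radius factors. This constant is optimal for every function that has a nondegenerate saddle point with at least three positive Hessian eigenvalues. Second, on coercive convex functions with Łojasiewicz exponent $\theta\in(1/2,1)$ in dimension at least five, convergence of the iterates is guaranteed exactly when $\theta<3/4$. The optimal rate is then $k^{-(3-4\theta)/(4\theta-2)}$.

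The lower bounds hold for all admissible parameters and all random draws. Their matrices satisfy the secant equation but are not generated by the BFGS recursion, and the initial matrix is scalar only after a linear change of variables.

**Keywords:** trust region method; Metropolis criterion; nonmonotone line search; secant equation; Łojasiewicz exponent; lower bound

**Mathematics Subject Classification:** 49M37, 65K05, 90C30

## 1. Introduction

Trust region methods are standard tools of unconstrained optimization, in part because of their strong convergence theory. Under the usual assumptions, including bounded model matrices, the whole sequence of gradients tends to zero [4]. For many descent methods, a Łojasiewicz inequality also forces bounded iterates to converge to a single point [1, 2].

Nonmonotone methods compare the trial value with a reference value instead of the current one. Grippo et al. [6] used a maximum of recent values. Zhang and Hager [15] used a weighted average, and Gu and Mo [7] used such an average in a trust region method with a line search. If the weight of the newest value stays away from zero, averaging preserves the classical theory. Zhang and Hager proved that the gradients then tend to zero. Qian et al. [12] and Kanzow and Lehmann [8] proved convergence of the iterates for every Łojasiewicz exponent $\theta<1$, with rate $k^{-(1-\theta)/(2\theta-1)}$ when $\theta>1/2$.

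Zhang et al. [16] chose a different weight. They apply a Metropolis test to the trust region ratio, following [3, 9], and use the acceptance probability itself as the weight. Their convergence theorem concludes that $\liminf\|g_k\|=0$. As the temperature falls, the weights of rejected iterations can become extremely small, so the stronger results above do not apply.

Known negative examples do not show whether those results still hold. Yuan [14] showed that the gradients need not tend to zero when a trust region method accepts arbitrarily small positive ratios. The slow examples of Diouane et al. [5] use unbounded matrices. In our examples the matrices are bounded, the secant equation holds at every iteration, and every accepted trial step has ratio at least one.

Our results concern bounded infinite runs on $C^2$ functions with $mI\preceq B_k\preceq MI$.

**A Sharp Density Bound:** At most $\kappa N+O(\varepsilon^{-2})$ of the first $N$ iterates have $\|g_k\|\ge\varepsilon$ (Theorem 1). For the parameters tested in [16], $\kappa=1/2$. Every density below $\kappa$ is reached near any nondegenerate saddle point with at least three positive eigenvalues, and the function values then fail to converge (Theorem 3). This applies to every smooth coercive Morse function of at least four variables that has two local minimizers.

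**A Critical Łojasiewicz Exponent:** On coercive convex functions, the iterates converge if $\theta<3/4$ (Theorem 2). In dimension at least five, both this threshold and the accompanying rate are optimal. For each $\theta\in[3/4,1)$ we give a convex function on which every nonempty compact connected set of minimizers is the cluster set of some run (Theorem 4).

**A Steering Lemma:** Both lower bounds come from one construction (Lemma 4.1). It uses three directions of positive curvature to prescribe which trial steps are rejected and how the remaining variables move, while keeping the matrices bounded and the secant equation exact.

Section 2 recalls the method. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2. The Metropolis nonmonotone trust region method

Consider the problem $\min_{x\in\mathbb R^n}f(x)$. We use the Euclidean norm and write
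$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k .$$
The trial step $d_k$ solves
$$\min_{\|d\|\le\Delta_k}\ g_k^Td+\tfrac12d^TB_kd, \tag{2.1}$$
and the predicted reduction is $\mathrm{Pred}_k=-g_k^Td_k-\frac12d_k^TB_kd_k$.

**Algorithm 2.1** ([16], with stopping tolerance zero).

**Step 0.** Choose $x_0$, $B_0$ and parameters $\Delta_0,T_0>0$, $v>1$, $\lambda,\beta\in(0,1)$, $0<\delta\le\frac12$, $0<\tau\le\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Put $R_0=f_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Obtain $d_k$ from (2.1).

**Step 3.** Draw $l_k$ uniformly from $[e^{-v},e^{-1/v}]$. With $T_k=\beta^kT_0$, put
$$r_k=\frac{R_k-f(x_k+d_k)}{\mathrm{Pred}_k},\qquad p_k=\min\{1,e^{-(\tau-r_k)/T_k}\}.$$

**Step 4.** If $p_k\ge l_k$, the iteration is *accepted* and $\alpha_k=1$. Otherwise it is *rejected*, and $\alpha_k$ is the largest $\alpha\in\{1,\lambda,\lambda^2,\dots\}$ with
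$$f(x_k+\alpha d_k)\le R_k+\delta\alpha g_k^Td_k. \tag{2.2}$$
In both cases put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 5.** Put $\Delta_{k+1}=\gamma_1\Delta_k$ if $r_k\le\eta_1$, $\Delta_{k+1}=\gamma_2\Delta_k$ if $r_k\ge\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

**Step 6.** Put $R_{k+1}=(1-p_k)R_k+p_kf_{k+1}$, choose a symmetric $B_{k+1}$, increase $k$, and return to Step 1.

The parameters are arbitrary and fixed throughout the paper. We define
$$\kappa=\frac{\ln\gamma_2}{\ln(\gamma_2/\gamma_1)}\in(0,1).$$

**Remark 2.1.** In [16], $B_0$ is a multiple of the identity and $B_{k+1}$ comes from an unspecified quasi-Newton update, but the analysis uses only bounds on the matrices. Our upper bounds also use only such bounds. Our examples satisfy the quasi-Newton equation $B_{k+1}s_k=y_k$, and Remark 4.1 deals with $B_0$.

## 3. Convergence analysis

We make the following assumptions.

**Assumption 3.1.** *The function $f$ is $C^2$, and Algorithm 2.1 generates an infinite bounded sequence $\{x_k\}$.*

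**Assumption 3.2.** *There are constants $0<m\le M$ with $mI\preceq B_k\preceq MI$ for all $k$.*

**Remark 3.1.** These matrix bounds are those of [16, Assumption 3.2 and Remark 3.1]. At high temperature one may have $R_k<f_k$, and then (2.2) need not have a solution. Assumption 3.1 excludes such a breakdown. For coercive $f$, every infinite run is bounded, by part (1) of the proof of Lemma 3.1.

In this section, $c$ and $C$ denote positive constants that may depend on the run and may change from line to line. The optimality conditions for (2.1) and the Cauchy decrease [4] give
$$\|d_k\|\le\frac{\|g_k\|}{m},\qquad -g_k^Td_k\ge m\|d_k\|^2,\qquad -g_k^Td_k\ge \mathrm{Pred}_k\ge\frac{\|g_k\|}2\min\Big\{\Delta_k,\frac{\|g_k\|}M\Big\}. \tag{3.1}$$
Thus all iterates and trial points lie in one ball. Let $L>0$ be a Lipschitz constant of $\nabla f$ on that ball.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, there is $k_0$ such that for all $k\ge k_0$,*
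$$f_k\le R_k,\qquad R_{k+1}\le R_k,\qquad \|g_k\|\le C\Delta_k, \tag{3.2}$$
$$R_k-f_{k+1}\ge c\,(\|g_k\|^2+R_k-f_k). \tag{3.3}$$
*If such an iteration is accepted, then also*
$$R_k-R_{k+1}\ge c\,(\|g_k\|^2+R_k-f_k). \tag{3.4}$$

*Proof.* (1) Suppose $vT_k\le\tau/2$. An accepted iteration has $p_k\ge e^{-v}$, so $r_k\ge\tau-vT_k\ge\tau/2$. A rejected iteration satisfies (2.2). In both cases $f_{k+1}\le R_k$, and hence $f_{k+1}\le R_{k+1}\le R_k$. This gives the first two inequalities for a suitable $k_0$.

(2) Let $k\ge k_0$, and put
$$\psi_k=\frac{\|g_k\|}{\Delta_k},\qquad \bar\psi=\max\Big\{M,\frac L{1-\eta_2},\frac L{\gamma_2-1}\Big\}.$$
We have $f(x_k+d_k)\le R_k-\mathrm{Pred}_k+L\Delta_k^2/2$ and $\|g_{k+1}\|\le\|g_k\|+L\Delta_k$. If $\psi_k\ge\bar\psi$, then (3.1) gives $r_k\ge1-L/\psi_k\ge\eta_2$, so $\psi_{k+1}\le(\psi_k+L)/\gamma_2\le\psi_k$. Otherwise $\psi_{k+1}\le(\bar\psi+L)/\gamma_1$. Hence $\{\psi_k\}$ is bounded, which completes (3.2).

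(3) It follows that $\mathrm{Pred}_k\ge c\|g_k\|^2$. By (3.1), $f_k\le R_k$ and $\delta\le1/2$, condition (2.2) holds whenever $\alpha\le\min\{1,m/L\}$. Thus $\alpha_k\ge\min\{1,\lambda m/L\}$, and both types of iteration satisfy $R_k-f_{k+1}\ge c\|g_k\|^2$. Moreover,
$$R_k-f_k\le R_k-f_{k+1}+\tfrac L2\|s_k\|^2\le R_k-f_{k+1}+C\|g_k\|^2\le C(R_k-f_{k+1}).$$
This proves (3.3). Finally, $R_k-R_{k+1}=p_k(R_k-f_{k+1})$, and $p_k\ge e^{-v}$ on accepted iterations. This gives (3.4). □

Let $U_k$ be the number of rejected iterations among $0,\dots,k-1$. Each of them has $r_i<\tau\le\eta_1$ and so reduces the radius. Counting radius changes, as in Powell [11], gives
$$\Delta_k\le\Delta_0\gamma_1^{U_k}\gamma_2^{k-U_k}=\Delta_0(\gamma_1/\gamma_2)^{U_k-\kappa k}. \tag{3.5}$$

**Theorem 1.** *Under Assumptions 3.1 and 3.2, there is a constant $C$, depending on the run, such that for all $N\ge1$ and $0<\varepsilon\le1$,*
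$$\#\{k<N:\|g_k\|\ge\varepsilon\}\le\kappa N+C\varepsilon^{-2}.$$

*Proof.* The sequence $\{R_k\}$ is bounded below. By (3.4), the sum of $\|g_k\|^2$ over accepted iterations is finite, so these iterations contribute at most $C\varepsilon^{-2}$.

Let $j<N$ be the last index with $\|g_j\|\ge\varepsilon$. We may assume that it exists and that $j\ge k_0$. Then $\Delta_j\ge c\varepsilon$, and (3.5) gives $U_j\le\kappa j+C(1+\ln(1/\varepsilon))$. The rejected iterations contribute at most $U_j+1$. □

We say that a convex function has *Łojasiewicz exponent* $\theta$ if on each bounded set it satisfies $\|\nabla f\|\ge c(f-\min f)^\theta$ for some $c>0$. The next theorem applies to such functions with $f^*=\min f$.

**Theorem 2.** *Let Assumptions 3.1 and 3.2 hold, and let $\theta\in(1/2,1)$. Suppose that for some $f^*$, some $c>0$ and all large $k$,*
$$f_k\ge f^*,\qquad\|g_k\|\ge c(f_k-f^*)^\theta. \tag{3.6}$$
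*Then $\|g_k\|=O(k^{-1/(4\theta-2)})$. If $\theta<3/4$, the iterates converge to a stationary point $x^*$, and*
$$\|x_k-x^*\|=O\big(k^{-(3-4\theta)/(4\theta-2)}\big).$$

*Proof.* Put $E_k=R_k-f^*$ and let $k$ be large. Then $E_k$ is nonincreasing, and (3.3) gives
$$E_k\ge R_k-f_{k+1}\ge c\|g_k\|^2>0. \tag{3.7}$$
Since $R_k-f_k$ is bounded and $1<2\theta<2$,
$$E_k^{2\theta}\le2(R_k-f_k)^{2\theta}+2(f_k-f^*)^{2\theta}\le C(R_k-f_k+\|g_k\|^2). \tag{3.8}$$
By (3.4), an accepted iteration therefore has $E_k-E_{k+1}\ge cE_k^{2\theta}$. Convexity of $t\mapsto t^{1-2\theta}$ turns this into $E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge c$, a standard step in Łojasiewicz rate estimates [2].

If $U_k\le(1+\kappa)k/2$, at least $(1-\kappa)k/2$ iterations have been accepted. Then $E_k\le Ck^{-1/(2\theta-1)}$, and (3.7) gives the gradient bound. Otherwise (3.2) and (3.5) give the stronger bound $\|g_k\|\le C(\gamma_1/\gamma_2)^{(1-\kappa)k/2}$.

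For $\theta<3/4$ the gradient bound is summable. Summing $\|s_i\|\le\|g_i\|/m$ over $i\ge k$ completes the proof. □

**Remark 3.2.** Suppose that $p_k$ is replaced by $\max\{p_k,l_k\}$ in Step 6 only. The proof of Lemma 3.1 then gives (3.4) for all large $k$, so $\sum\|g_k\|^2<\infty$. Under (3.6), it also gives $E_k-E_{k+1}\ge c\|g_k\|E_k^\theta$, by (3.8). Hence $\|g_k\|\le C(E_k^{1-\theta}-E_{k+1}^{1-\theta})$, and the iterates converge for every $\theta<1$, in agreement with [8, 12]. The failures below therefore depend on the Metropolis weight.

## 4. Worst-case examples

We call a run a *secant run* if it satisfies Assumptions 3.1 and 3.2, has $B_{k+1}s_k=y_k$ for every $k$, and is the same for all values of the random numbers $l_k$.

The examples use the following mechanism. A long sequence of accepted steps enlarges the radius, which allows a proportionally long sequence of rejections. During these rejections $R_k$ is almost constant, and the line search can carry the iterates along a level set.

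### 4.1. Steering the iteration

Split $x=(w,u)\in\mathbb R^q\times\mathbb R^{n-q}$ with $q\ge3$. Superscripts $w$ and $u$ denote the two blocks of a vector, and $\rho_k=\|g_k^w\|$. Given $K\ge2$ and $h>0$, call iteration $k$ *regular* if
$$0<\rho_k\le\Delta_k,\qquad\|g_k^u\|\le K\rho_k,$$
and if $\|\nabla^2f\|\le K$ and $\|\nabla^2_{ww}f-I\|\le h$ on the closed ball of radius $\rho_k$ about $x_k$. Regularity does not depend on $B_k$.

An *instruction* for iteration $k$ consists of a vector $a_k\in\mathbb R^{n-q}$ with
$$\|a_k\|\le Kh^2\rho_k \tag{4.1}$$
and one of the words "accept" and "reject". The word "reject" is allowed only when $vT_k<\tau$.

**Lemma 4.1.** *Let $f$ be $C^2$ and $K\ge2$. For every sufficiently small $h\in(0,1/100]$, with a threshold depending only on $K$ and $\lambda$, there are constants $0<m\le M$ and a rule for choosing the matrices with the following property.*

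*Suppose that iterations $0,\dots,k$ are regular and have been given instructions. Then $mI\preceq B_k\preceq MI$, and $B_ks_{k-1}=y_{k-1}$ if $k\ge1$. The outcome of iteration $k$ does not depend on $l_k$, and*
$$u_{k+1}=u_k+a_k,\quad d_k=-B_k^{-1}g_k,\quad\|d_k\|\le\rho_k,\quad\|s_k\|\le2h\rho_k,\quad\rho_{k+1}^2\ge\tfrac12\rho_k^2 .$$

*(a) Under "accept", the iteration is accepted, $r_k\ge1$, and $R_{k+1}=f_{k+1}=f_k-\frac12h^2\rho_k^2$.*

*(b) Under "reject", the iteration is rejected, $r_k<0$, and*
$$f_{k+1}=R_k-\delta h^2\rho_k^2,\qquad R_k-R_{k+1}\le e^{-\tau/T_k}h^2\rho_k^2 .$$

*In both cases $R_{k+1}\le R_k$ and*
$$0\le R_{k+1}-f_{k+1}\le\delta h^2\rho_k^2\le h^2\rho_{k+1}^2. \tag{4.2}$$

*Proof.* Let $\bar\alpha$ be the largest power of $\lambda$ that is at most $1/4$. Put $\alpha=1$ under "accept" and $\alpha=\bar\alpha$ under "reject". Write $\rho=\rho_k$. All constants in $O(\cdot)$ depend only on $K$ and $\lambda$.

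We argue by induction on $k$, with the additional assertion that
$$t_k:=\frac{\|s_k^w\|^2}{h^2\rho_k^2}\in[0.9,\,2.1].$$
If $s=(\sigma,a)$ with $\|\sigma\|=O(h\rho)$ and $\|a\|=O(h^2\rho)$, regularity and Taylor's formula give
$$f(x_k+s)=f_k+g_k^Ts+\tfrac12\|\sigma\|^2+O(h^3\rho^2), \tag{4.3}$$
$$\nabla f(x_k+s)-g_k=\big(\sigma+O(h^2\rho),\ O(h\rho)\big). \tag{4.4}$$

**(1) The step.** Put $D=(R_k-f_k)/(h^2\rho^2)$. Define $F=-1/2$ under "accept" and $F=D-\delta$ under "reject". We seek $s=(\sigma,a_k)$ such that
$$g_k^Ts=-h^2\rho^2,\qquad y_{k-1}^Ts=-\alpha\,g_k^Ts_{k-1}, \tag{4.5}$$
$$f(x_k+s)=f_k+Fh^2\rho^2. \tag{4.6}$$
For $k=0$ the second equation in (4.5) is omitted.

Let $k\ge1$ and $t'=t_{k-1}$. Applying (4.4) at iteration $k-1$ gives $\rho_{k-1}=\rho(1+O(h))$ and
$$y_{k-1}^w=s_{k-1}^w+O(h^2\rho),\qquad y_{k-1}^u=O(h\rho).$$
Together with $g_{k-1}^Ts_{k-1}=-h^2\rho_{k-1}^2$, this yields
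$$s_{k-1}^Ty_{k-1}=h^2\rho^2(t'+O(h)),\qquad g_k^Ts_{k-1}=h^2\rho^2(t'-1+O(h)). \tag{4.7}$$
Since $(g_k^u)^Ta_{k-1}=O(h^2\rho^2)$, we obtain $(g_k^w)^Ty_{k-1}^w=O(h^2\rho^2)$. Also $\|y_{k-1}^w\|=h\rho(\sqrt{t'}+O(h))$. Hence the unit vectors $n_1,n_2$ along $g_k^w,y_{k-1}^w$ satisfy $n_1^Tn_2=O(h)$, and (4.5) takes the form
$$n_1^T\sigma=O(h^2\rho),\qquad n_2^T\sigma=-\alpha h\rho\,\frac{t'-1}{\sqrt{t'}}+O(h^2\rho).$$

The solutions form an affine space of dimension $q-2\ge1$. On this space put $t=\|\sigma\|^2/(h^2\rho^2)$. The minimum of $t$ is $\alpha^2(t'-1)^2/t'+O(h)$. This is below $0.7$ for small $h$, because $(t'-1)^2/t'<0.6$ on $[0.9,2.1]$. For $k=0$ the minimum is $O(h^2)$. In either case there is a segment of solutions along which $t$ increases from $0.9$ to $2.1$.

Along this segment, (4.3) gives
$$\frac{f(x_k+s)-f_k}{h^2\rho^2}=\frac t2-1+O(h).$$
The values at its ends are $-0.55+O(h)$ and $0.05+O(h)$. By (4.2) at the previous iteration, or by $R_0=f_0$, we have $0\le D\le\delta+O(h)$. Thus $-1/2\le F\le O(h)$. The intermediate value theorem gives a solution $s$ of (4.5) and (4.6) with $t\in[0.9,2.1]$.

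Put $d=s/\alpha$. For small $h$ we have $\|s\|\le2h\rho$ and $\|d\|\le\rho$.

**(2) The matrix.** For $k\ge1$ define
$$S=\frac{[\,s_{k-1},\ d\,]}{h\rho},\qquad Y=\frac{[\,y_{k-1},\ -g_k\,]}{h\rho},\qquad G=S^TY .$$
The second equation in (4.5) says that $G$ is symmetric. By (4.7),
$$G=\begin{pmatrix}t'&1-t'\\1-t'&1/\alpha\end{pmatrix}+O(h).$$
Since $t'-(1-t')^2\ge0.89$ on $[0.9,2.1]$, the matrix $G$ is positive definite for small $h$, with $\|G^{-1}\|=O(1)$. For $k=0$ keep only the second columns of $S$ and $Y$, so that $G=1/\alpha$. In both cases $\|S\|=O(1)$ and $\|Y\|=O(1/h)$.

We apply Schnabel's multiple secant formula [13] to the identity:
$$V=I-YG^{-1}S^T,\qquad H=SG^{-1}S^T+V^TV .$$
Then $VY=0$, so $HY=S$, and $\|H\|=O(h^{-2})$. For any vector $z$, the identity $z=Vz+YG^{-1}S^Tz$ and the Cauchy–Schwarz inequality give
$$\|z\|^2\le\big(1+\|YG^{-1/2}\|^2\big)\,z^THz .$$
Thus $B_k=H^{-1}$ satisfies $mI\preceq B_k\preceq MI$, with constants depending only on $K$, $\lambda$ and $h$.

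The equation $B_kS=Y$ contains both the secant equation and $B_kd=-g_k$. As $\|d\|\le\Delta_k$, the solution of (2.1) is $d_k=d$, and $\mathrm{Pred}_k=h^2\rho^2/(2\alpha)$.

**(3) The decisions of the algorithm.** Under "accept", (4.6) and $R_k\ge f_k$ give $r_k\ge1$. Hence $p_k=1$, and (a) holds.

Under "reject", (4.3) and (4.6) give $t/2=1-\delta+D+O(h)$. For $1\le\zeta\le1/\bar\alpha$, another use of (4.3) yields
$$\frac{f(x_k+\zeta s)-R_k-\delta\zeta g_k^Ts}{h^2\rho^2}=(1-\delta)\zeta(\zeta-1)+D(\zeta^2-1)+O(h)\ge\frac{\zeta(\zeta-1)}2-O(h). \tag{4.8}$$
Taking $\zeta=1/\bar\alpha\ge4$ gives
$$f(x_k+d)-R_k\ge h^2\rho^2\big(\zeta(\zeta-2)/2-O(h)\big)>0.$$
So $r_k<0$ and $p_k\le e^{-\tau/T_k}<e^{-v}$, and the iteration is rejected for every $l_k$.

For small $h$, (4.8) is positive at $\zeta=\lambda^{-1},\lambda^{-2},\dots,1/\bar\alpha$. Hence every trial length larger than $\bar\alpha$ violates (2.2). By (4.6), the length $\bar\alpha$ satisfies (2.2) with equality. Therefore $s_k=s$, and (b) follows from Step 6.

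In both cases (4.4) gives $\rho_{k+1}=\rho(1+O(h))$, so $\rho_{k+1}^2\ge\rho^2/2$. Step 6 now gives $R_{k+1}\le R_k$ and (4.2). □

Both examples use the same pattern of rejections. Fix $\kappa_1\in(0,\kappa)$, an integer $Q\ge1/(\kappa-\kappa_1)$, and a large integer $N_1$. For $j\ge1$ put
$$N_j=N_1Q^{j-1},\qquad N_j'=\lceil(1-\kappa_1)N_j\rceil,\qquad I_j=\{k:N_j'\le k<N_j\}.$$
We instruct "reject" on the blocks $I_j$ and "accept" elsewhere. We always take $N_1$ so large that $vT_k<\tau$ for $k\ge N_1'$.

**Lemma 4.2.** *This pattern contains infinitely many instructions "accept". As long as it is carried out by Lemma 4.1, $\Delta_k\ge\Delta_0$.*

*Proof.* Put $N_0=0$. We have $N_{j-1}\le(\kappa-\kappa_1)N_j<N_j'$, so consecutive blocks are separated by nonempty gaps. For $N_j'\le k\le N_j$,
$$U_k\le N_{j-1}+k-N_j'\le k-(1-\kappa)N_j\le\kappa k .$$
Between blocks $U_k$ is constant, so $U_k\le\kappa k$ throughout. By (a) and (b) of Lemma 4.1, equality holds in (3.5). □

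### 4.2. The density bound is optimal

**Theorem 3.** *Let $f\in C^2(\mathbb R^n)$ have a stationary point $\bar x$ whose Hessian is nonsingular, with at least three positive eigenvalues and at least one negative eigenvalue. For every $\kappa'\in(0,\kappa)$ there are a secant run and a constant $c>0$ such that*
$$\limsup_{N\to\infty}\frac1N\,\#\{k<N:\ \|g_k\|\ge c,\ \ f_k\le f(\bar x)-c\}\ge\kappa',$$
*while $\bar x$ is a cluster point of $\{x_k\}$. In particular, none of the sequences $\{x_k\}$, $\{f_k\}$ and $\{\|g_k\|\}$ converges.*

*Proof.* **(1) Normalization.** Choose an invertible $A$ such that $f(\bar x+Ax)-f(\bar x)$ has Hessian $J=\operatorname{diag}(I_q,-I_{n-q})$ at $0$. Consider a run for this function with $d_k=-B_k^{-1}g_k$. If $\|Ad_k\|\le\Delta_k$ for all $k$, it corresponds to a run for $f$ with iterates $\bar x+Ax_k$ and matrices $A^{-T}B_kA^{-1}$. Indeed, the ratios, the line search tests and the secant equation are preserved. Below we have $\|d_k\|\le4b$ and $\Delta_k\ge\Delta_0$, with $b$ as small as we please. We may therefore assume that $\bar x=0$, $f(0)=0$ and $\nabla^2f(0)=J$.

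Choose $\kappa_1\in(\kappa',\kappa)$ and $K\ge4$ with $\kappa_1-24/K>\kappa'$. Take $h$ as in Lemma 4.1, with $Kh^2\le1$. Then choose $b>0$ such that $4b\le\min\{1,\Delta_0\}$ and $\|\nabla^2f(x)-J\|\le h$ for $\|x\|\le6b$. On this ball,
$$\Big|f(x)-\frac{\|w\|^2-\|u\|^2}2\Big|\le\frac{\|x\|^2}{200},\qquad\|\nabla f(x)-(w,-u)\|\le\frac{\|x\|}{100}. \tag{4.9}$$

Start with $\|w_0\|=b$ and $u_0=0$, so that $0.495b^2\le f_0\le0.505b^2$. Since $e^{-\tau/T_k}$ decays doubly exponentially, we can take $N_1$ so large that
$$e^{-\tau/T_k}\le f_0\,(1-e^{-6h^2})\,e^{-6h^2k}\qquad(k\ge N_1'). \tag{4.10}$$

**(2) The motion of $u$.** Put $\Gamma=1+Kh^2/2$. Let $\nu_j$ be the least nonnegative integer with
$$\Gamma^{-\nu_j}\le\tfrac14Kh^2e^{-3h^2N_j}.$$
Since $\ln\Gamma\ge Kh^2/4$, we have $\nu_j\le12N_j/K+O(1)$ as $j\to\infty$. Fix a unit vector $\mathbf e\in\mathbb R^{n-q}$ and prescribe $u_k=\xi_k\mathbf e$, where
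$$\xi_k=b\min\{1,\ \Gamma^{k-N_j'-1-\nu_j},\ \Gamma^{N_j-1-k-\nu_j}\}\qquad\text{for }N_j'<k<N_j,$$
and $\xi_k=0$ for all other $k$. Thus $u$ leaves $0$ and returns to $0$ within each block.

**(3) Feasibility.** We prove by induction that the instructions can be carried out and that
$$0<\|x_k\|\le2b,\qquad f_k\ge-\|x_k\|^2/100,\qquad R_k\ge f_0e^{-6h^2k}. \tag{4.11}$$
These inequalities hold for $k=0$. Assume them at $k$. By (4.9), $\|w_k\|^2\ge0.485\|x_k\|^2$, and therefore
$$\tfrac12\|x_k\|\le\rho_k\le\|g_k\|\le2\|x_k\|\le4b. \tag{4.12}$$
With Lemma 4.2, this shows that iteration $k$ is regular. Also $R_k\le f_k+h^2\rho_k^2\le5\rho_k^2$, so
$$\rho_k\ge\tfrac b4e^{-3h^2k}. \tag{4.13}$$

A move between two nonzero values of $\xi$ has length at most $(\Gamma-1)\xi_k\le Kh^2\rho_k$, by (4.12). The first and last moves of block $j$ have length $b\Gamma^{-\nu_j}\le Kh^2\rho_k$, by (4.13). Hence (4.1) holds, and Lemma 4.1 applies.

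If iteration $k$ is rejected, Lemma 4.1(b) and (4.10) give the last inequality of (4.11) at $k+1$. If it is accepted, then $u_k=0$, and (4.9) gives $f_k\le\rho_k^2\le3f_k$. Lemma 4.1(a) and $0\le R_k-f_k\le h^2\rho_k^2$ then give
$$e^{-6h^2}R_k\le(1-5h^2)R_k\le R_{k+1}\le(1-h^2/2)R_k, \tag{4.14}$$
and the same conclusion follows.

Next, $\|s_k\|\le4h\|x_k\|$ gives $0.96\|x_k\|\le\|x_{k+1}\|\le6b$. As $R_{k+1}>0$, (4.2) yields
$$f_{k+1}\ge-2h^2\|x_k\|^2\ge-\|x_{k+1}\|^2/100.$$
Finally, (4.9), $f_{k+1}\le f_0$ and $\|u_{k+1}\|\le b$ give $0.495\|x_{k+1}\|^2\le1.505b^2$. Thus $\|x_{k+1}\|\le2b$, and the induction is complete. We have constructed a secant run.

**(4) Limiting behavior.** The sequence $R_k$ is positive and nonincreasing, and (4.14) holds infinitely often. Hence $R_k\to0$. At accepted iterations $0.495\|x_k\|^2\le f_k\le R_k$, so $0$ is a cluster point.

At least $N_j-N_j'-2\nu_j-1\ge(\kappa_1-24/K)N_j-O(1)$ indices $k\in I_j$ have $\xi_k=b$. At each of them $\|g_k\|\ge b/2$. The preceding iteration is rejected and has $\rho_{k-1}\ge b/(2\Gamma)\ge b/3$, so
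$$f_k\le R_{k-1}-\delta h^2b^2/9 .$$
Since $R_{k-1}\to0$, the theorem holds with $c=\delta h^2b^2/10$. □

**Corollary 4.1.** *Let $n\ge4$. Suppose that $f\in C^\infty(\mathbb R^n)$ is coercive, has only nondegenerate stationary points, and has at least two local minimizers. Then the conclusion of Theorem 3 holds at some saddle point of $f$.*

*Proof.* By [10, Theorem 3.5], $\mathbb R^n$ has the homotopy type of a CW complex with one $i$-cell for each stationary point of index $i$. This complex is connected and has at least two $0$-cells, so it has a $1$-cell. The corresponding Hessian has one negative eigenvalue and $n-1\ge3$ positive ones. □

The double well $\frac12\|w\|^2+\frac14(u^2-1)^2$ on $\mathbb R^3\times\mathbb R$ is one such function. Note also that the runs in Theorem 3 satisfy $\|g_k\|\ge c'|f_k-f(\bar x)|^{1/2}$ for some $c'>0$, by (4.9). Thus the condition $f_k\ge f^*$ in Theorem 2 cannot be removed by inserting absolute values in (3.6).

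### 4.3. The exponent 3/4 is optimal

Let $n\ge5$, $\theta\in(1/2,1)$ and $\mu=1/(1-\theta)>2$. For $(w,\xi,z)\in\mathbb R^3\times\mathbb R\times\mathbb R^{n-4}$, define
$$f(w,\xi,z)=\frac12\|w\|^2+\frac1\mu|\xi|^\mu+\frac1\mu\max\{\|z\|-1,0\}^\mu. \tag{4.15}$$
This function is convex, coercive and $C^2$. Its minimum is $0$, attained on $X^*=\{(0,0,z):\|z\|\le1\}$. On bounded sets $f\ge c\operatorname{dist}(\cdot,X^*)^\mu$, and convexity gives $f\le\|\nabla f\|\operatorname{dist}(\cdot,X^*)$. Hence $f$ has Łojasiewicz exponent $1-1/\mu=\theta$. The critical case $\theta=3/4$ is the quartic case $\mu=4$.

**Theorem 4.** *Let $f$ be given by (4.15).*

*(1) If $\theta<3/4$, there is a secant run whose limit $x^*$ satisfies, for some $c>0$ and all large $k$,*
$$\|x_k-x^*\|\ge c\,k^{-(3-4\theta)/(4\theta-2)}.$$

*(2) If $\theta\ge3/4$, every nonempty compact connected subset of $X^*$ is the set of cluster points of some secant run.*

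*In both cases the runs satisfy $\limsup_k k^{1/(4\theta-2)}\|g_k\|>0$.*

*Proof.* Put $u=(\xi,z)$, so that $\rho_k=\|w_k\|$ and $\nabla^2_{ww}f=I$. Let $K\ge2$ bound $\|\nabla^2f\|$ on $\|x\|\le3$, and take $h$ as in Lemma 4.1. Use the rejection pattern with $\kappa_1=\kappa/2$. Put $b=\min\{1/4,\Delta_0/2\}$, and start with $\|w_0\|=\xi_0=b$ and $z_0=0$.

We prescribe
$$\xi_{k+1}=\xi_k-h^2\xi_k^{\mu-1}.$$
For the moment, we allow any motion of $z$ with
$$\|z_{k+1}\|\le1,\qquad\|z_{k+1}-z_k\|\le h^2\rho_k. \tag{4.16}$$
The sequence $\xi_k$ is positive and decreases to $0$, and $\xi_{k+1}^{2-\mu}-\xi_k^{2-\mu}\to(\mu-2)h^2$. Put $\omega=1/(4\theta-2)$, so that $2\omega=\mu/(\mu-2)$. Then, for some $C_0>0$,
$$\varphi_k:=\xi_k^\mu/\mu\sim C_0k^{-2\omega},\qquad f_k=\tfrac12\rho_k^2+\varphi_k. \tag{4.17}$$

**Feasibility.** We show by induction that
$$\xi_k^{\mu-1}\le\rho_k\le2b .$$
This is true for $k=0$. If it holds at $k$, then Lemma 4.2 shows that iteration $k$ is regular, and $\|a_k\|\le2h^2\rho_k$. So Lemma 4.1 applies. Under either instruction, $f_{k+1}\ge f_k-\frac12h^2\rho_k^2$. Convexity gives $\varphi_k-\varphi_{k+1}\ge h^2\xi_{k+1}^{2\mu-2}$. Therefore
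$$\rho_{k+1}^2\ge(1-h^2)\rho_k^2+2(\varphi_k-\varphi_{k+1})\ge\xi_{k+1}^{2\mu-2}.$$
Also $\rho_{k+1}^2\le2f_{k+1}\le2f_0\le2b^2$.

Thus every motion obeying (4.16) is realized by a secant run. By Theorem 2, $g_k\to0$, and so $w_k\to0$.

**Large gradients inside the blocks.** For $k\in I_j$, Lemma 4.1(b) and (4.2) give
$$\varphi_{N_j'}-\sum_{i\ge N_j'}e^{-\tau/T_i}\le R_k\le f_k+h^2\rho_k^2\le\varphi_k+\rho_k^2 .$$
The sum is $o(N_j^{-2\omega})$. Let $I_j^+=\{k:(1-\kappa/4)N_j\le k<N_j\}$. By (4.17), uniformly for $k\in I_j^+$,
$$\rho_k^2\ge C_0N_j^{-2\omega}\big[(1-\kappa/2)^{-2\omega}-(1-\kappa/4)^{-2\omega}+o(1)\big].$$
Hence there are $c_1>0$ and $j_0$, both independent of the motion of $z$, such that
$$\rho_k\ge c_1N_j^{-\omega}\qquad(k\in I_j^+,\ j\ge j_0).$$
This proves the assertion about the gradients.

Fix $c_2\in(0,c_1h^2]$. Put $\chi_k=c_2N_j^{-\omega}$ for $k\in I_j^+$ with $j\ge j_0$, and $\chi_k=0$ otherwise. Every motion in the unit ball with $\|z_{k+1}-z_k\|\le\chi_k$ obeys (4.16). Moreover,
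$$\sum_{k\in I_j^+}\chi_k\sim\frac{c_2\kappa}4N_j^{1-\omega}. \tag{4.18}$$

**Case 1: $\theta<3/4$.** Here $\omega>1$, so we can choose $c_2$ with $\sum\chi_k\le1$. Set $z_{k+1}=z_k+\chi_k\mathbf e$ for a fixed unit vector $\mathbf e$. The iterates converge to a point $x^*$. For large $k$, the first block that starts after $k$ has $N_j=O(k)$. By (4.18),
$$\|x_k-x^*\|\ge\sum_{i\ge k}\chi_i\ge c\,k^{1-\omega}.$$
Since $1-\omega=-(3-4\theta)/(4\theta-2)$, this proves (1).

**Case 2: $\theta\ge3/4$.** Here $\omega\le1$, so $\sum\chi_k=\infty$. Let $Z$ be a nonempty compact connected subset of the unit ball. For each $i\ge1$, there is a finite chain of points of $Z$ that is $1/i$-dense in $Z$ and has consecutive distances at most $1/i$. By connectedness, each chain can start where the previous one ends.

Starting from $0$, join all these points in order by segments. The resulting path lies in the unit ball. At iteration $k$, move $z_k$ toward the next vertex by $\chi_k$, or by the remaining distance if that is smaller. Every vertex is reached because $\sum\chi_k=\infty$.

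The segments of the $i$th chain lie within $1/i$ of $Z$, and its vertices are $1/i$-dense in $Z$. Hence the cluster set of $\{z_k\}$ is $Z$. Since $w_k\to0$ and $\xi_k\to0$, this proves (2). □

**Remark 4.1.** The examples can be given any prescribed initial matrix $b_0I$, $b_0>0$, by a linear change of the objective. Choose $A$ with $A^TB_0A=b_0I$, and put $\hat f(x)=\epsilon^2f(Ax/\epsilon)$. The points $\epsilon A^{-1}x_k$ and the matrices $A^TB_kA$ give the same ratios and line search decisions, and they satisfy the secant equation. For small $\epsilon>0$, all trial steps $\epsilon A^{-1}d_k$ have norm at most $\Delta_0$. They therefore form a secant run for $\hat f$. Convexity, coercivity, Hessian signatures and Łojasiewicz exponents are unchanged.

## 5. Conclusions

For bounded infinite runs on $C^2$ functions with $mI\preceq B_k\preceq MI$, the conclusion $\liminf\|g_k\|=0$ of [16] can be strengthened in two ways. The iterations with $\|g_k\|\ge\varepsilon$ have upper density at most $\kappa$, and the iterates converge on convex functions with Łojasiewicz exponent below $3/4$. The first constant is optimal in dimension at least four and the second in dimension at least five, even when the secant equation is imposed.

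The examples never accept a trial step with ratio below one. Their failures arise because the Metropolis weight nearly freezes the reference value during rejections, and the lower bound on the weight in Remark 3.2 removes them. We have not shown that the BFGS recursion used in the experiments of [16] can produce this behavior.
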